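\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bt}{\mathbf t}
\newcommand{\YC}{\hat Y_{\mathrm{CF}}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\seeapp}{\noindent\textbf{Proof.} See the Appendix.\qed\medskip}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{A\arabic{assume}}

\begin{document}

\title{Minimax rates in multiple frame surveys:\\ when effective sample sizes multiply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Multiple frame surveys combine independent samples from overlapping frames, usually by averaging the estimates for each overlap domain and then calibrating. We ask how accurate any estimator can be when the samples are clustered. We consider a bounded variable, a known cluster structure, and multistage designs whose stages are independent and satisfy a covariance condition, met by Poisson and by stratified simple random sampling. For any number of frames and any pattern of overlap, we determine the minimax mean squared error for the total up to a factor that depends only on the numbers of stages, the largest number of frames containing a unit, and the covariance constant. A single set of weights attains this rate. Suppose, for example, that the clusters of a fixed number of frames are fully crossed, and that frame $q$ supplies a simple random sample of $n_q\to\infty$ whole clusters with sampling fraction $f_q$. The minimax error for the mean of a variable in $[-1,1]$ is then asymptotic to $\prod_q(1-f_q)/n_q$. If $\sum_q f_q$ is at most a constant less than one, every estimator that is nondecreasing in the observations has maximum error of order at least $1/\sum_q n_q$. This includes all calibration estimators whose weights are nonnegative and do not depend on the study variable. We extend this lower bound to the general designs when first-stage probabilities sum to less than one for each unit. We also give a bound of Godambe--Joshi type for complete frames under normal random effects.
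\end{abstract}

\noindent{\bf Keywords}: Calibration, Cluster sampling, Effective resistance, Inclusion--exclusion, Negative weights.

\section{Introduction}\label{sec:intro}

The basic problem of a multiple frame survey is how to combine its samples. Since \citet{hartley}, the usual answer has been to average the estimates that the frames give for each overlap domain. With the best average of independent estimates, precisions add. Much of the later literature concerns the choice of the average and the use of auxiliary information.

\citet{ranalli} place many of these methods in the calibration framework of \citet{ds}. In simulations with element sampling, they find that knowing the inclusion probabilities in both frames helps and that the distance function matters little. They note that the Euclidean distance, unlike the others they consider, can produce negative weights. They leave open the treatment of more than two frames with different levels of frame information. Behind these comparisons is a more basic question. If all the frame information were used, how accurate could an estimator be, and would positive weights suffice?

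We answer this question in the design-based minimax sense, for bounded variables and a known cluster structure. The frames may be incomplete and the designs may be stratified and multistage, subject to Assumptions \ref{as:ind} and \ref{as:cov} below. The main results are the following.
\begin{enumerate}
\item[(i)] The minimax risk over all estimators equals the value of an explicit convex program, up to a constant factor (Theorem \ref{th:main}). The factor depends only on the numbers of stages, the largest multiplicity of a unit and the constant in \ref{as:cov}. The rate is attained by letting the weight of a respondent depend on whether its clusters in the other frames were selected.
\item[(ii)] When clusters from different frames cut across each other, as workplaces and neighbourhoods may, effective sample sizes can multiply. For complete frames sampled in one stage, when intersections of clusters dominate, an inclusion--exclusion estimator is asymptotically minimax with the exact constant (Theorem \ref{th:sharp}).
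\item[(iii)] If the first-stage probabilities of each unit sum to at most $\rho<1$, no estimator that is nondecreasing in the observations improves on the best weights of Hartley type by more than a constant factor, which now also depends on $\rho$ (Theorem \ref{th:mono}). Requiring nonnegative weights can therefore cost an unbounded factor.
\end{enumerate}

Classical minimax results in sampling concern simple random sampling \citep{bl,hl}. \citet{al} give a bound for unbiased estimators in terms of element inclusion probabilities. It is attained under pairwise independent inclusion and does not reflect clustering. \citet{cvv} approximate the best linear estimator for an arbitrary known design by semidefinite programming, and ask for interpretable properties of a design that govern its worst-case error. \citet{mk} obtain efficiency bounds for dual frame data integration under Poisson sampling of elements.

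Our construction also has antecedents. The inclusion--exclusion formula is a sampling version of the Boolean sum of \citet{gordon}. The product term that gives its variance is known from cross-classified sampling, where only the intersection of two samples is observed \citep{ohlsson,skinner,juillard}. In that setting the product term is usually negligible, whereas here it is the only term left. \citet{pz} introduce a broad class of unbiased estimators with sample-dependent shares, which contains our unbiased one-stage estimators. To our knowledge, the minimax rates and the separation between signed and nonnegative weights are new.

Section \ref{sec:rev} sets out notation and reviews existing estimators. Section \ref{sec:cf} introduces the weights and states their optimality properties, and Section \ref{sec:pos} treats nonnegative weights. Section \ref{sec:jack} deals with the jackknife, Section \ref{sec:num} gives a two-stage example, and Section \ref{sec:concl} concludes.

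\section{Estimation in multiple frame surveys}\label{sec:rev}

Let the population $\U=\{1,\dots,N\}$ be the union of frames $\A_1,\dots,\A_Q$, also called $A$ and $B$ when $Q=2$. Put $F_k=\{q:k\in\A_q\}$ and $m=\max_k|F_k|$. The frames are \emph{complete} if they all equal $\U$. We wish to estimate $Y=\sum_k y_k$.

Frame $q$ is sampled in $r_q\ge1$ stages. The clusters of each stage partition $\A_q$ and refine those of the previous stage. Selected clusters of the last stage are observed in full, and they may be single units. Clusters of different frames or stages are regarded as distinct even if they contain the same units. Each frame also has a \emph{root}, of stage 0, which is the whole of $\U$. We write $v^-$ for the parent of cluster $v$, and $v_{qt}(k)$ for the cluster of frame $q$ and stage $t$ that contains $k$.

Let $J_v$ indicate that $v$ would be selected if its parent were, and let $p_v=P(J_v=1)>0$. Selection is independent across frames and stages. The inclusion indicator and inclusion probability of $v$ are $I_v=I_{v^-}J_v$ and $\pi_v=\pi_{v^-}p_v$, both equal to 1 for a root. If $v$ is the last-stage cluster of $k$ in frame $q$, put $I_{qk}=I_v$ and $d_{qk}=1/\pi_v$. The combined sample $s$ consists of the units with $I_{qk}=1$ for some $q\in F_k$.

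We say that $\hat Y=\sum_{k\in s}w_ky_k$ is of \emph{Hartley type} if
\begin{equation}\label{eq:hartley}
w_k=\sum_{q\in F_k}\eta_{qk}\,d_{qk}I_{qk}
\end{equation}
for constants $\eta_{qk}$. It is unbiased when $\sum_q\eta_{qk}=1$ for every $k$. \citet{hartley} takes these constants to be the same throughout each domain, \citet{ka} take $\eta_{qk}\propto1/d_{qk}$, and \citet{mecatti} takes $\eta_{qk}=1/|F_k|$. The general form is studied by \citet{sm}. Adjustments that use estimated domain sizes or domain means are given by \citet{fb}, \citet{sr} and \citet{rw}; see \citet{lr} for more than two frames. \citet{bankier} considers the Horvitz--Thompson estimator based on the distinct units of $s$.

We compare these methods with all estimators. An \emph{estimator} is any measurable function of the indicators $I=(I_v)$ and the observations $(y_k)_{k\in s}$. It may use full knowledge of the frames, the clusters and the designs. Given known bounds $b_k>0$, let $\cY=\{y:|y_k|\le b_k\text{ for all }k\}$. Other known intervals reduce to this case by subtracting their midpoints. The \emph{minimax risk} is
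\[
R=\inf_{\hat Y}\ \sup_{y\in\cY}E(\hat Y-Y)^2,
\]
where the expectation is over the design. Let $R_u$ be the same infimum over estimators that are design unbiased on $\cY$. For $T\subseteq\U$ we write $b(T)=\sum_{k\in T}b_k$.

\section{Minimax estimation: cross-frame weights}\label{sec:cf}

For a cluster $v$ put
\[
D_v=\frac{I_v}{\pi_v}-\frac{I_{v^-}}{\pi_{v^-}},\qquad
\sigma_v^2=ED_v^2=\frac1{\pi_v}-\frac1{\pi_{v^-}},
\]
and for a root put $D_v=\sigma_v^2=1$. Then
\begin{equation}\label{eq:tele}
d_{qk}I_{qk}=1+\sum_{t=1}^{r_q}D_{v_{qt}(k)}.
\end{equation}

A \emph{cell} is a list $c=(v_1,\dots,v_Q)$, where $v_q$ is a cluster or the root of frame $q$, such that $U_c=\bigcap_qv_q$ is not empty. Put $D_c=\prod_qD_{v_q}$ and $\sigma_c^2=\prod_q\sigma_{v_q}^2$. The \emph{level} $\bt(c)=(t_1,\dots,t_Q)$ lists the stages of the $v_q$, and $|\bt|$ denotes the number of nonzero entries of $\bt$. The cell made of roots is denoted by 0. The cells containing unit $k$ form a grid $\C_k$, with one axis of length $r_q+1$ for each $q\in F_k$. Let
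\[
K=\max_k|\C_k|=\max_k\prod_{q\in F_k}(r_q+1).
\]
With two overlapping frames, $K=4$ for one-stage designs and $K=9$ for two-stage designs.

We now let the factor $\eta_{qk}$ in (\ref{eq:hartley}) depend on the selection made in the other frames. A \emph{cross-frame estimator} is $\YC=\sum_{k\in s}w_ky_k$, where
\begin{equation}\label{eq:cf}
w_k=\sum_{q\in F_k}d_{qk}I_{qk}\sum_{c\in\C_k:\,t_q(c)=0}\theta_{qkc}D_c
\end{equation}
and the $\theta_{qkc}$ are constants. The weight vanishes for $k\notin s$. Once the constants are fixed, computing it requires knowing which selected clusters of the other frames contain the respondent, and their inclusion probabilities.

Let $\cL_k$ be the space of arrays on $\C_k$ spanned by the indicators of the axis-parallel lines of the grid, and let $e_0$ be the indicator of cell 0. Substituting (\ref{eq:tele}) shows that the weights (\ref{eq:cf}) are exactly those of the form
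\begin{equation}\label{eq:alpha}
w_k-1=\sum_{c\in\C_k}\alpha_{kc}D_c,\qquad \alpha_k+e_0\in\cL_k .
\end{equation}
They are unbiased when every $\alpha_{k0}$ is zero. An array in $\cL_k^\perp$ sums to zero along every line, and we call it a \emph{contrast}. We look at two examples before choosing the coefficients in general.

\subsection{Complete frames sampled in one stage}\label{sec:one}

Here each nonempty set $S$ of frames gives an unbiased cross-frame estimator
\begin{equation}\label{eq:ie}
\hat Y_S=\sum_k\Big\{1-\prod_{q\in S}(1-d_{qk}I_{qk})\Big\}y_k .
\end{equation}
We write $\hat Y_\times$ for the one that uses all $Q$ frames. With two frames,
\[
\hat Y_\times=\hat Y_A+\hat Y_B-\sum_kd_{Ak}d_{Bk}I_{Ak}I_{Bk}\,y_k,
\]
where $\hat Y_A$ and $\hat Y_B$ are the Horvitz--Thompson estimators. By independence of the frames, the $2^Q-1$ estimators (\ref{eq:ie}) are mutually uncorrelated. The precision of their best combination is therefore the sum of all their precisions. Hartley's estimator uses only $Q$ of them. For element sampling with small fractions the others contribute little, but under clustering they can dominate.

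\subsection{Fully crossed clusters}\label{sec:crossed}

In the \emph{fully crossed design}, $\U$ is an $M_1\times\dots\times M_Q$ table. The clusters of frame $q$ are the $M_q$ slices obtained by fixing the $q$th coordinate. A simple random sample of $n_q$ slices, $0<n_q<M_q$, is drawn without replacement and observed in full. Put $f_q=n_q/M_q$.

For $Q=2$ we observe some whole rows and some whole columns, and
\[
V(\hat Y_\times)=N^2\,\frac{1-f_A}{n_A}\,\frac{1-f_B}{n_B}\,S_{AB}^2,
\]
where $S_{AB}^2$ is the interaction mean square of the table. By comparison, $\eta\hat Y_A+(1-\eta)\hat Y_B$ has variance at least $\{1/V(\hat Y_A)+1/V(\hat Y_B)\}^{-1}$ for every constant $\eta$. For small fractions this is of order $N^2/(n_A+n_B)$ when the row means and the column means both have variance of order one.

In this design $\hat Y_\times$ is a calibration estimator. Calibrate the Kalton--Anderson weights, with the Euclidean distance, to the sizes of all rows and all columns, selected or not. The solution is unique, so it is invariant under permutations of rows and of columns that preserve the sample. The constraints for unselected columns and rows force the weights $1/f_A$ and $1/f_B$ on units observed only in $A$ and only in $B$. The remaining constraints force the total weight
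\begin{equation}\label{eq:neg}
\frac1{f_A}+\frac1{f_B}-\frac1{f_Af_B}=-\frac{1-f_A-f_B}{f_Af_B}
\end{equation}
on each unit observed twice. These are the weights of $\hat Y_\times$.

If $f_A+f_B<1$, the same constraints have no nonnegative solution. The unselected rows need total weight $N(1-f_A)$, and all of it must lie in the selected columns, whose total weight is $Nf_B$.

\subsection{Minimax properties of $\YC$}\label{sec:prop}

We return to general frames and designs, under the following assumptions.

\begin{assume}\label{as:ind}
The vectors $(J_v)$ belonging to different pairs of a frame and a stage are mutually independent.
\end{assume}

\begin{assume}\label{as:cov}
There is $\gamma\ge1$ such that, within each stage of each frame and for all real $a_v$,
\[
V\Big(\sum_va_vJ_v\Big)\le\gamma\sum_va_v^2\,p_v(1-p_v).
\]
\end{assume}

Assumption \ref{as:ind} expresses independence of the frames and the usual invariance of subsampling. Assumption \ref{as:cov} holds with $\gamma=1$ for Poisson sampling. For stratified simple random sampling it holds with $\gamma=\max_hM_h/(M_h-1)$, where $M_h$ is the number of clusters in stratum $h$ and take-all strata are ignored. It holds with $\gamma=2$ whenever the indicators have nonpositive covariances. To see this, write their covariance matrix as $H-G$, with $H$ its diagonal and $G$ entrywise nonnegative. Then $-a^TGa\le|a|^TG|a|\le a^THa$.

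\begin{proposition}\label{pr:var}
The error of $\YC$ is $\sum_\bt X_\bt$, where $X_\bt=\sum_{c:\,\bt(c)=\bt}D_c\sum_{k\in U_c}\alpha_{kc}y_k$. Under \ref{as:ind}, $X_0$ is the bias and $E(\YC-Y)^2=\sum_\bt EX_\bt^2$. If \ref{as:cov} also holds, then
\[
EX_\bt^2\le\gamma^{|\bt|}\sum_{c:\,\bt(c)=\bt}\sigma_c^2\Big(\sum_{k\in U_c}\alpha_{kc}y_k\Big)^2 .
\]
\end{proposition}
\seeapp

This suggests choosing the coefficients by solving
\begin{equation}\label{eq:Phi}
\Phi=\min\Big\{\sum_c\sigma_c^2\Big(\sum_{k\in U_c}b_k|\alpha_{kc}|\Big)^2:\ \alpha_k+e_0\in\cL_k\text{ for all }k\Big\}.
\end{equation}
Let $\Phi_u$ be the minimum under the further constraints $\alpha_{k0}=0$. Both are convex programs in at most $NK$ variables. They involve only the bounds, the cluster structure and the first-order probabilities at each stage. Our main result is that no estimator does better, apart from a constant factor.

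\begin{theorem}\label{th:main}
Under \ref{as:ind} and \ref{as:cov}, for every finite population and every system of frames and clusters,
\[
\frac{2}{\pi K}\,\Phi\le R\le\gamma^m\Phi,\qquad
\frac{2}{\pi K}\,\Phi_u\le R_u\le\gamma^m\Phi_u .
\]
The upper bounds hold for the cross-frame estimators that solve the two programs. The lower bounds require only \ref{as:ind}.
\end{theorem}
\seeapp

The factor $2/(\pi K)$ in the bound for $R$ cannot in general be replaced by a number larger than $1/K$. Take the fully crossed design with $b_k=1$, $n_q=1$ and $M_q=M$, and use the weights $1-\prod_q(1-d_{qk}I_{qk}/2)$. In each frame the variables $1-MI_v/2$ are orthogonal, with second moment $M/4$. Hence $R\le4^{-Q}N^2$. On the other hand $K=2^Q$, and Corollary \ref{co:net} below gives $\Phi/N^2\to2^{-Q}$ as $M\to\infty$.

The weights can also serve as starting weights for regression estimation. Suppose that $y_k=\mathbf x_k\beta+\varepsilon_k$ and that the total $\mathbf t_x$ is known. The estimator $\sum_kw_k(y_k-\mathbf x_k\hat\beta)+\mathbf t_x\hat\beta$ has error $\sum_k(w_k-1)\{\varepsilon_k-\mathbf x_k(\hat\beta-\beta)\}$. This is $O_p(\sqrt{\gamma^m\Phi})$ if $\hat\beta-\beta=O_p(1)$, the number of auxiliary variables is fixed, and they and $\varepsilon$ belong to $\cY$.

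We next evaluate $\Phi$ in two settings. The first allows arbitrary overlap, cluster sizes and unequal probabilities.

\begin{corollary}\label{co:one}
Suppose that every frame is sampled in one stage and that all $p_v<1$. For $T\subseteq\U$ let $\kappa(T)=\sum_{c:\,U_c\cap T\ne\emptyset}\sigma_c^{-2}$. Then
\[
\Phi=2\int_0^\infty\max_{T\subseteq\U}\{b(T)-x\,\kappa(T)\}\,dx .
\]
\end{corollary}
\seeapp

Here $\sigma_c^{-2}$ is the product of the selection odds of the clusters in $c$. For small probabilities, $\kappa(T)-1$ is therefore close to the expected number of selected clusters, and of intersections of selected clusters, that meet $T$. In this formula an intersection counts as much as a cluster.

For the second setting, suppose that the frames are complete and that all $p_v<1$. Every grid $\C_k$ can then be identified with the set of levels. Define
\begin{equation}\label{eq:nu}
\nu_\bt=\sum_{c:\,\bt(c)=\bt}\sigma_c^{-2},\qquad
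\nu^*=\min\Big\{\sum_{\bt\ne0}\nu_\bt\phi_\bt^2:\ \phi\text{ is a contrast},\ \phi_0=1\Big\}.
\end{equation}
Let $\Lambda=\max_\bt N^{-2}\nu_\bt\sum_{c:\,\bt(c)=\bt}\sigma_c^2|U_c|^2$. This measure of imbalance equals 1 when $\sigma_c^2|U_c|$ is constant within each level.

\begin{corollary}\label{co:net}
For complete frames with all $p_v<1$ and all $b_k=1$,
\[
\frac{N^2}{1+\nu^*}\le\Phi\le\frac{\Lambda N^2}{1+\nu^*},\qquad
\frac{N^2}{\nu^*}\le\Phi_u\le\frac{\Lambda N^2}{\nu^*}.
\]
If $\phi$ solves (\ref{eq:nu}), the last bound holds for the coefficients $\alpha_{kc}=-\nu_\bt\phi_\bt/\nu^*$, where $\bt=\bt(c)\ne0$.
\end{corollary}
\seeapp

For bounded $\Lambda$, the number $\nu^*$ is thus the effective sample size of the survey. With two frames it has an electrical description. Take nodes $A_0,\dots,A_{r_A}$ and $B_0,\dots,B_{r_B}$, and join $A_i$ to $B_j$ by a resistance $\nu_{ij}$ for every $(i,j)\ne(0,0)$. Contrasts with $\phi_0=1$ correspond to unit flows between $A_0$ and $B_0$. By Thomson's principle \citep{doyle}, $\nu^*$ is the effective resistance between these two nodes. With one stage in each frame, the three resistances are in series:
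\[
\nu^*=\nu_{10}+\nu_{01}+\nu_{11}.
\]
The first two terms count selected clusters, and the third counts their nonempty intersections, up to finite population corrections. When intersections dominate, we obtain the exact constant.

\begin{theorem}\label{th:sharp}
Assume \ref{as:ind} and \ref{as:cov}, complete frames, one stage in each frame, and all $p_v<1$. For unit $k$ let $\lambda_k=\sigma_c^2\,b(U_c)$, where $c$ is the cell of level $\mathbf1=(1,\dots,1)$ containing $k$. Put
\[
\Phi_\times=\sum_kb_k\lambda_k,\qquad
\delta=\frac1{\Phi_\times}\sum_{c:\,\bt(c)\ne\mathbf1}\sigma_c^{-2}\max_{k\in U_c}\lambda_k^2 .
\]
Then
\[
(1-2^{Q+1}\delta^{1/3})\,\Phi_\times\le R\le\sup_{y\in\cY}V(\hat Y_\times)\le\gamma^Q\,\Phi_\times .
\]
In particular, $\hat Y_\times$ is asymptotically minimax among all estimators if $Q$ is fixed, $\delta\to0$ and $\gamma\to1$.
\end{theorem}
\seeapp

When $b_k=1$ and $\lambda_k$ is constant, $\Phi_\times=N^2/\nu_{\mathbf1}$ and $\delta=\sum_{\bt\ne\mathbf1}\nu_\bt/\nu_{\mathbf1}$.

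The worst case over $\cY$ allows strong intracluster correlation. The same network also bounds the anticipated variance when the correlations are small. For complete frames, each level $\bt\ne0$ partitions $\U$ into cells, and different levels may give the same partition. Attach independent centred normal effects to the blocks of each distinct partition, with one variance per partition. Let $y_k$ be a constant plus the effects of the blocks containing $k$, and let $\tau_\bt^2\ge0$ be the variance for the partition of level $\bt$. Write $\AV$ for the model expectation of the design variance. Define $\nu^*(\tau)$ as in (\ref{eq:nu}), with summands $\nu_\bt\phi_\bt^2/\tau_\bt^2$, where $0/0=0$ and $a/0=\infty$ for $a>0$. The following is a multiple frame analogue of the bound of \citet{gj}.

\begin{theorem}\label{th:gj}
Assume \ref{as:ind}, complete frames and all $p_v<1$. Under this model, every estimator that is design unbiased on $\mathbb R^N$ satisfies
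\[
\AV(\hat Y)\ge N^2/\nu^*(\tau).
\]
In the fully crossed design, with $Q$ and the $\tau_\bt>0$ fixed and all $M_q\to\infty$, a linear combination of the estimators (\ref{eq:ie}) attains the bound up to a factor $1+o(1)$.
\end{theorem}
\seeapp

\section{Minimax estimation: nonnegative weights}\label{sec:pos}

Call an estimator \emph{monotone} if, for every outcome of the selection, it is nondecreasing in each observed $y_k$. Every estimator with nonnegative weights that do not depend on $y$ is monotone. This covers raking and Kullback--Leibler calibration with any number of auxiliary variables, including cluster indicators. Let $R_+$ be the minimax risk among monotone estimators.

Restricting (\ref{eq:Phi}) to weights of Hartley type gives
\[
\Phi_H=\min_\eta\Big\{\Big(\sum_kb_k\Big|1-\sum_{q\in F_k}\eta_{qk}\Big|\Big)^2
+\sum_q\sum_{v}\sigma_v^2\Big(\sum_{k\in v}b_k|\eta_{qk}|\Big)^2\Big\},
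\]
where $v$ runs over the clusters of all stages $t\ge1$ of frame $q$. Put
\[
\rho=\max_k\sum_{q\in F_k}\pi_{v_{q1}(k)},\qquad K_H=1+\max_k\sum_{q\in F_k}r_q .
\]

\begin{theorem}\label{th:mono}
Assume \ref{as:ind} and \ref{as:cov}.
\begin{enumerate}
\item[(a)] If $\rho<1$, then
\[
\frac{2(1-\rho)^2}{\pi K_H}\,\Phi_H\le R_+\le\gamma\,\Phi_H .
\]
\item[(b)] Let $\hat Y=\sum_kw_ky_k$, where the weights vanish outside $s$ and may depend on $I$ in any way, but do not depend on $y$. Suppose that $E\max(-w_k,0)\le\omega$ for every $k$ and that $\rho+(m-1)\omega<1$. Then
\[
\sup_{y\in\cY}E(\hat Y-Y)^2\ge\frac{2\{1-\rho-(m-1)\omega\}^2}{\pi K_H}\,\Phi_H .
\]
\end{enumerate}
\end{theorem}
\seeapp

In the setting of Corollary \ref{co:net}, its proof also gives
\begin{equation}\label{eq:nuH}
\frac{N^2}{1+\nu_H}\le\Phi_H\le\frac{\Lambda N^2}{1+\nu_H},\qquad
\nu_H=\sum_q\Big(\sum_{t=1}^{r_q}\frac1{\nu^{(q)}_t}\Big)^{-1},
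\end{equation}
where $\nu_t^{(q)}$ is the sum of $\sigma_v^{-2}$ over stage $t$ of frame $q$. Each term of $\nu_H$ is the effective sample size of one frame used alone. The fully crossed design shows how far $\nu_H$ can be from $\nu^*$.

\begin{corollary}\label{co:gap}
In the fully crossed design with $b_k=1$, let $Q$ be fixed, $\min_qn_q\to\infty$ and $\sum_qf_q\le\rho_0<1$. Then
\[
R=(1+o(1))\,N^2\prod_{q=1}^Q\frac{1-f_q}{n_q},\qquad
R_+\asymp\frac{N^2}{n_1+\dots+n_Q},
\]
where the implied constants depend only on $Q$ and $\rho_0$.
\end{corollary}
\seeapp

For two frames the thresholds in Theorem \ref{th:mono} are exact. By (\ref{eq:neg}), the weights of $\hat Y_\times$ in the fully crossed design have $E\max(-w_k,0)=1-\rho$ when $\rho\le1$. The product rate is thus reached when $\rho+\omega=1$, while the additive rate is unavoidable when $\rho+\omega$ is at most a constant less than one. With small sampling fractions, the negative weights of $\hat Y_\times$ sum to nearly $-N$.

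The next result limits the gain from signed weights in any design.

\begin{theorem}\label{th:limit}
For every system of frames and clusters, $\Phi\le\Phi_H$ and
\[
\frac{\Phi}{b(\U)^2}\ge\frac1{54}\Big(\frac{\Phi_H}{b(\U)^2}\Big)^m .
\]
For two frames, also $\Phi_H\le(1+\Delta)\Phi$, where $\Delta=\max_{v'}\sum_v\sigma_v^{-2}$. Here $v'$ runs over the clusters of frame $B$, and $v$ over the clusters of frame $A$ that meet $v'$ and have $p_v<1$.
\end{theorem}
\seeapp

Corollary \ref{co:gap} with equal $n_q$ shows that the exponent $m$ cannot be lowered. If frame $B$ is a one-stage sample of elements and all $p_v\le1/2$ in frame $A$, then $\Delta\le r_A$. Weights of Hartley type are then minimax up to a constant factor, under \ref{as:ind} and \ref{as:cov}. This is consistent with the small differences between distance functions that \citet{ranalli} observe under element sampling.

\section{Jackknife variance estimation}\label{sec:jack}

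Suppose that each frame is sampled in one stage by stratified simple random sampling, with $n_{qh}\ge2$ clusters and fraction $f_{qh}$ in stratum $h$ of frame $q$. For a selected cluster $v$, compute $\hat Y_{(v)}$ by setting $I_v/\pi_v$ to zero and multiplying the other ratios $I_{v'}/\pi_{v'}$ in its stratum by $n_{qh}/(n_{qh}-1)$. This change is made wherever the ratios occur in (\ref{eq:cf}), including inside $D_c$, while the constants $\theta_{qkc}$ are kept fixed. The jackknife with finite population correction, as used by \citet{ranalli}, is
\[
v_J=\sum_{q,h}(1-f_{qh})\frac{n_{qh}-1}{n_{qh}}\sum_{v}(\hat Y_{(v)}-\YC)^2,
\]
where the inner sum is over the selected clusters of the stratum.

\begin{proposition}\label{pr:jack}
For these designs, under \ref{as:ind}, $Ev_J=\sum_{\bt\ne0}|\bt|\,EX_\bt^2$. Hence $V(\YC)\le Ev_J\le mV(\YC)$. For complete frames and $\YC=\hat Y_\times$, the estimator $v_J/Q$ is unbiased for $V(\hat Y_\times)$.
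\end{proposition}
\seeapp

This is the overcounting of interactions described by \citet{es}. Here it matters at first order, because the interaction can account for the whole variance.

\section{Numerical illustration}\label{sec:num}

The figures in this section are calculated from the formulas above, without simulation. Two complete frames have 1000 primary units each. Every pair of primary units from different frames shares 10 people, so that $N=10^7$. In each frame, 100 primary units are drawn by simple random sampling, and people within them are selected independently with probability $0.02$. Then $\sigma_v^2$ is 9 at the first stage and 490 at the second, and $\Lambda=1$. After rounding,
\[
\nu_{10}=111,\quad\nu_{20}=20408,\quad\nu_{11}=12346,\quad\nu_{21}=2268,\quad\nu_{22}=42,
\]
and $\nu_{ij}=\nu_{ji}$. The effective sample sizes are $\nu^*\approx3271$ and $\nu_H\approx221$.

Consider the unbiased weights
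\begin{equation}\label{eq:theta}
w_k=\tfrac12d_{Ak}I_{Ak}\big(1-\theta D_{v_{B1}(k)}\big)+\tfrac12d_{Bk}I_{Bk}\big(1-\theta D_{v_{A1}(k)}\big).
\end{equation}
They require only knowing whether a respondent belongs to a selected primary unit of the other frame. The choice $\theta=0$ gives Hartley's estimator with equal shares. With $\theta=0.94$, the objective in (\ref{eq:Phi}) is within one percent of $\Phi_u$.

To examine moderate correlations, take the model of Theorem \ref{th:gj} with mean zero. Let the primary units of each frame have effects of variance $\zeta$, let individuals have effects of variance $1-2\zeta$, and let there be no other effects. Proposition \ref{pr:var} gives, for the weights (\ref{eq:theta}),
\[
10^6\,\AV/N^2=(1-\theta)^2\{4500\zeta+0.45(1-2\zeta)\}+24.5+\theta^2\{220.5+8.1(1-2\zeta)\}.
\]

\begin{table}[ht]
\centering
\caption{Anticipated variance of the estimated mean, multiplied by $10^6$.}\label{tab:av}
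\smallskip
\begin{tabular}{ccccc}\hline
$\zeta$ & Hartley & Best $\theta$ & Weights (\ref{eq:theta}) & Bound of Theorem \ref{th:gj}\\ \hline
0.02 & 114.9 & 0.28 & 89.3 & 86.6\\
0.05 & 249.9 & 0.50 & 137.8 & 127.2\\
0.10 & 474.9 & 0.66 & 175.4 & 145.7\\
0.20 & 924.8 & 0.80 & 204.7 & 129.3\\ \hline
\end{tabular}
\end{table}

Table \ref{tab:av} shows the results. At an intracluster correlation of $0.05$, cross-frame weighting reduces the anticipated variance by 45\% and comes within 9\% of the bound for all unbiased estimators. The worst-case choice has a price when the correlation is very small: at $\zeta=0.02$, taking $\theta=0.94$ gives about twice the anticipated variance of Hartley's estimator.

\section{Conclusions}\label{sec:concl}

For bounded variables and the designs covered by \ref{as:ind} and \ref{as:cov}, the best worst-case accuracy of a multiple frame survey is governed by its clusters together with their intersections. When first-stage probabilities are small, monotone estimators cannot use the intersections to improve the rate. The cluster that contains a respondent in the other frames is therefore a level of frame information worth recording. The results also bear on design. In the fully crossed case with small fractions, dividing $n$ clusters equally among $Q$ frames reduces the minimax risk for the mean from order $n^{-1}$ to order $n^{-Q}$.

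Several questions remain open. The constants in Theorem \ref{th:main} are exponential in the multiplicity $m$, so a different characterization is needed when units belong to many frames. The general program requires the cluster structure of the whole population, although the coefficients in Corollary \ref{co:net} require only the numbers $\nu_\bt$. We have not studied coefficients estimated from the sample, nonresponse or errors in matching respondents to clusters, and we have not proved a central limit theorem.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\pf{Proposition \ref{pr:var}}
The expansion follows from (\ref{eq:alpha}). For a cluster $v$,
\[
D_v=\frac{I_{v^-}}{\pi_{v^-}}\Big(\frac{J_v}{p_v}-1\Big).
\]
Suppose that cells $c$ and $c'$ have different stages in frame $q$. Condition on all selection vectors except the one for the later of these two stages. By \ref{as:ind}, this gives $ED_cD_{c'}=0$, and the first assertions follow.

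Within one stage of one frame, conditioning on the earlier stages and applying \ref{as:cov} gives
\[
E\Big(\sum_va_vD_v\Big)^2\le\gamma\sum_va_v^2\,\frac{EI_{v^-}}{\pi_{v^-}^2}\,\frac{1-p_v}{p_v}=\gamma\sum_va_v^2\sigma_v^2 .
\]
The second moment matrix of the $D_c$ of level $\bt$ is a principal submatrix of the Kronecker product of $|\bt|$ such within-stage matrices. It is therefore at most $\gamma^{|\bt|}\operatorname{diag}(\sigma_c^2)$ in the positive semidefinite order.\qed

\medskip
The lower bounds rest on two lemmas. The first describes the dual of (\ref{eq:Phi}). A \emph{certificate} consists of arrays $\phi_k\in\cL_k^\perp$ and numbers $\mu_c\ge0$ such that
\[
|\phi_{kc}|\le\sigma_c^2\mu_c\qquad\text{for all }k\text{ and }c\in\C_k .
\]
Its \emph{gain} is $\sum_kb_k\phi_{k0}$ and its \emph{cost} is $\sum_c\sigma_c^2\mu_c^2$.

\begin{lemma}\label{le:dual}
Every certificate satisfies $\mathrm{gain}^2\le\Phi\cdot\mathrm{cost}$. There is a certificate with $\mathrm{gain}=\mathrm{cost}=\Phi$ and all $\phi_{k0}\ge0$. Both statements hold for $\Phi_u$ if cell 0 is omitted from the cost. Both hold for $\Phi_H$ if only cells with $|\bt(c)|\le1$ are kept and $\cL_k$ is replaced by the span of the indicators of the lines through 0.
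\end{lemma}

\noindent\textbf{Proof.}
Each objective is the square of a seminorm, so it attains its minimum on a finite-dimensional affine space. Let $\alpha$ be a minimizer. For $\phi_k\in\cL_k^\perp$, orthogonality to $\alpha_k+e_0$ gives
\begin{equation}\label{eq:orth}
\phi_{k0}=-\sum_c\phi_{kc}\alpha_{kc}.
\end{equation}
Hence $|\mathrm{gain}|\le\sum_c\sigma_c^2\mu_c\sum_{k\in U_c}b_k|\alpha_{kc}|$, and the Cauchy--Schwarz inequality proves the first statement. For $\Phi_u$ the term $c=0$ vanishes.

Now put $\mu_c=\sum_{k\in U_c}b_k|\alpha_{kc}|$, so that the cost is the minimum value. The subgradients of the objective at $\alpha$ have entries $2b_k\sigma_c^2\mu_cg_{kc}$, where $|g_{kc}|\le1$ and $g_{kc}\alpha_{kc}=|\alpha_{kc}|$. By optimality, one of them is orthogonal to $\prod_k\cL_k$. For that subgradient, $\phi_{kc}=-\sigma_c^2\mu_cg_{kc}$ defines a certificate. By (\ref{eq:orth}),
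\begin{equation}\label{eq:lam}
\phi_{k0}=\sum_c\sigma_c^2\mu_c|\alpha_{kc}|\ge0 .
\end{equation}
Multiplying by $b_k$ and summing shows that the gain equals the cost. This argument covers $\Phi$ and $\Phi_H$.

For $\Phi_u$, optimality gives instead that $\phi_k$ is orthogonal to $\cL_k\cap e_0^\perp$. Thus $\phi_k\in\cL_k^\perp+\mathbb Re_0$, and we can change $\phi_{k0}$ so that $\phi_k\in\cL_k^\perp$. Since $\alpha_{k0}=0$, equation (\ref{eq:lam}) still follows from (\ref{eq:orth}). Finally reset $\mu_0=\max_k\phi_{k0}$, which does not enter the cost.\qed

\medskip
The second lemma is the integration by parts behind the van Trees inequality \citep{gl}, applied in a direction that depends on the selected sample. It uses random signs of linear forms, as in the rounding argument of \citet{nesterov}.

Let the $Z_c$ be independent of each other and of the selection, with a common density $f$ that is either standard normal or $e^{-|z|}/2$. Put $\ell=-f'/f$. In both cases $E\ell(Z_c)=0$ and $E\ell(Z_c)^2=1$. Given constants $a_{kc}$ and functions $h_c$ of $I$, define
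\[
G_k=\sum_{c\in\C_k}a_{kc}Z_c,\quad y_k=b_k\operatorname{sign}(G_k),\quad
\psi_k=\sum_{c\in\C_k}a_{kc}h_c,\quad W=\sum_ch_c\,\ell(Z_c).
\]
Let $\beta_k$ be twice the value at zero of the continuous density of $G_k$. If all $a_{kc}$ vanish, then $\psi_k=0$ and we set $\beta_k=1$. Expectations below are over both $Z$ and $I$.

\begin{lemma}\label{le:shift}
We have $EW^2=\sum_cEh_c^2$ and $E(y_kW\mid I)=b_k\beta_k\psi_k$. If $\psi_k=0$ for all $k\in s$, then $E(\hat YW\mid I)=0$ for every estimator. If $\psi_k\le0$ for all $k\in s$, then $E(\hat YW\mid I)\le0$ for every monotone estimator.
\end{lemma}

\noindent\textbf{Proof.}
The first identity follows from independence. Now fix $I$, and hence $h$. The joint density of $Z$ has an integrable weak gradient, so its translates are differentiable in $L^1$. For every bounded measurable $F$, therefore,
\[
\frac{d}{dx}E\,F(Z+xh)\Big|_{x=0}=E\{F(Z)W\}.
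\]
The shift replaces $G_k$ by $G_k+x\psi_k$. Taking $F=y_k$ gives the second identity.

Next take $F=\hat Y$, which is bounded because $y$ takes finitely many values. If $\psi_k=0$ on $s$, the shift leaves all observations unchanged, and the derivative is zero. If $\psi_k\le0$ on $s$, every observation is nonincreasing in $x$. So is a monotone estimator, and the derivative is nonpositive.\qed

\medskip
Since $y\in\cY$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sup_{y\in\cY}E(\hat Y-Y)^2\ge\frac{[E\{(Y-\hat Y)W\}]^2}{EW^2}.
\end{equation}

Contrasts supply shifts that leave the observations unchanged. Put $\tilde D_v=D_v/\sigma_v^2$, with $\tilde D_v=1$ if $\sigma_v=0$, and put $\tilde D_c=\prod_q\tilde D_{v_q}$. If $I_v=1$, then $D_v=\sigma_v^2$ and $\tilde D_v=1$. So if $k$ is observed in frame $q$, the array $\tilde D$ is constant along every line of $\C_k$ in direction $q$. Consequently,
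\begin{equation}\label{eq:key}
\sum_{c\in\C_k}\phi_{kc}\tilde D_c=0\qquad\text{whenever $k\in s$ and $\phi_k$ is a contrast.}
\end{equation}

\pf{Theorem \ref{th:main}}
The upper bounds follow from Proposition \ref{pr:var}, because $|\bt(c)|\le m$ for every cell.

For the lower bound on $R$ we may assume that $\Phi>0$. Take the optimal certificate of Lemma \ref{le:dual}, normal $Z_c$, and
\begin{equation}\label{eq:ah}
a_{kc}=\frac{\phi_{kc}}{\sigma_c^2\mu_c},\qquad h_c=\mu_cD_c,
\end{equation}
with $0/0=0$. Since $|a_{kc}|\le1$, we have $V(G_k)\le K$ and $\beta_k\ge\sqrt{2/(\pi K)}$. Also $\psi_k=\sum_c\phi_{kc}\tilde D_c$, which vanishes on $s$ by (\ref{eq:key}). As $ED_c=0$ for $c\ne0$, we have $E\psi_k=\phi_{k0}\ge0$. Lemma \ref{le:shift} now gives
\[
E\{(Y-\hat Y)W\}=\sum_kb_k\beta_k\phi_{k0}\ge\sqrt{\frac2{\pi K}}\;\Phi,\qquad
EW^2=\sum_c\sigma_c^2\mu_c^2=\Phi .
\]
The bound follows from (\ref{eq:cs}).

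For $R_u$, use the certificate for $\Phi_u$. Design unbiasedness gives $E(Y-\hat Y\mid Z)=0$. We may therefore replace $W$ by $W-\mu_0\ell(Z_0)$ in (\ref{eq:cs}) without changing the numerator. The denominator becomes $\sum_{c\ne0}\sigma_c^2\mu_c^2=\Phi_u$.\qed

\pf{Corollary \ref{co:one}}
By Lemma \ref{le:dual}, $\Phi$ is the maximum of $2\,\mathrm{gain}-\mathrm{cost}$ over certificates with all $\phi_{k0}\ge0$. With one stage per frame, every contrast has the form $\phi_{kc}=(-1)^{|\bt(c)|}\lambda_k$. Choosing each $\mu_c$ as small as possible gives
\[
\Phi=\max_{\lambda\ge0}\Big\{2\sum_kb_k\lambda_k-\sum_c\sigma_c^{-2}\max_{k\in U_c}\lambda_k^2\Big\}
=\max_{\lambda\ge0}\,2\int_0^\infty\{b(T_x)-x\kappa(T_x)\}\,dx,
\]
where $T_x=\{k:\lambda_k>x\}$. It remains to show that the pointwise maximizers are nested. This is a standard property of submodular functions such as $\kappa$ \citep{fujishige}, and we include the argument. If $T$ is a maximizer at $x>0$ and $T'$ is one at $x'>x$, then
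\[
\frac{b(T'\setminus T)}{x'}\ge\kappa(T')-\kappa(T\cap T')\ge\kappa(T\cup T')-\kappa(T)\ge\frac{b(T'\setminus T)}{x}.
\]
Thus $T'\subseteq T$. The maximizers are empty for $x>b(\U)$, so for almost every $x$ they are the sets $T_x$ of a single vector $\lambda$.\qed

\pf{Corollary \ref{co:net} and of (\ref{eq:nuH})}
Let $\phi$ solve (\ref{eq:nu}). The certificate with $\phi_k=\phi$ and $\mu_c=|\phi_{\bt(c)}|/\sigma_c^2$ has gain $N$. Its cost is $1+\nu^*$, or $\nu^*$ without cell 0. Lemma \ref{le:dual} gives the lower bounds.

Let $z$ be the array with $z_0=\nu^*$ and $z_\bt=-\nu_\bt\phi_\bt$ for $\bt\ne0$. It is orthogonal to $\phi$ by the definition of $\nu^*$. By optimality of $\phi$, it is also orthogonal to every contrast that vanishes at 0. Hence $z\in\cL_k$. For coefficients that depend only on the level, the objective in (\ref{eq:Phi}) is at most $\Lambda N^2\sum_\bt\alpha_\bt^2/\nu_\bt$, where $\nu_0=1$. The choices $\alpha=z/(1+\nu^*)-e_0$ and $\alpha=z/\nu^*-e_0$ give the upper bounds.

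For $\Phi_H$, apply the same argument on the lines through 0. The problem (\ref{eq:nu}) then splits by frame. In frame $q$ one minimizes $\sum_{t\ge1}\nu_t^{(q)}\phi_t^2$ subject to $\sum_{t\ge1}\phi_t=-1$, and these minima sum to $\nu_H$.\qed

\pf{Theorem \ref{th:sharp}}
For $\hat Y_\times$ we have $|\alpha_{kc}|=1$ at level $\mathbf1$ and $\alpha_{kc}=0$ elsewhere. Proposition \ref{pr:var} gives the upper bound.

For the lower bound, take the certificate
\[
\phi_{kc}=(-1)^{|\bt(c)|}\lambda_k,\qquad \mu_c=\sigma_c^{-2}\max_{k\in U_c}\lambda_k .
\]
Its gain is $\Phi_\times$. The cells of level $\mathbf1$ contribute $\Phi_\times$ to its cost, and the others contribute $\delta\Phi_\times$. Let $\epsilon=\delta^{1/3}$. Start from (\ref{eq:ah}), and at every level other than $\mathbf1$ multiply $a_{kc}$ by $\epsilon$ and divide $h_c$ by $\epsilon$. This leaves $\psi_k$ unchanged and gives $EW^2=(1+\delta/\epsilon^2)\Phi_\times=(1+\epsilon)\Phi_\times$.

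Now use $f(z)=e^{-|z|}/2$. We have $G_k=\pm Z_c+G_k'$, where $c$ has level $\mathbf1$, $G_k'$ is independent of $Z_c$, and $E|G_k'|\le(2^Q-1)\epsilon$. By Jensen's inequality,
\[
\beta_k=Ee^{-|G_k'|}\ge e^{-(2^Q-1)\epsilon}.
\]
Lemma \ref{le:shift} and (\ref{eq:cs}) yield
\[
R\ge\frac{e^{-2(2^Q-1)\epsilon}}{1+\epsilon}\,\Phi_\times\ge(1-2^{Q+1}\epsilon)\,\Phi_\times,
\]
as required.\qed

\pf{Theorem \ref{th:gj}}
We may assume that $\AV(\hat Y)$ and $\nu^*(\tau)$ are finite. Let $\phi$ attain $\nu^*(\tau)$, so that $\phi_\bt=0$ whenever $\tau_\bt=0$. For a block $C$ of a partition with positive variance, write its effect as $\tau_CZ_C$, with $Z_C$ standard normal. Put
\[
h_C=\tau_C^{-1}\sum_c\phi_{\bt(c)}\tilde D_c,\qquad W=\sum_Ch_CZ_C,
\]
where the first sum is over the cells $c\ne0$ with $U_c=C$ whose level gives that partition. These cells have distinct levels, so their $\tilde D_c$ are orthogonal. Since $E\tilde D_c^2=\sigma_c^{-2}$, we obtain $EW^2=\nu^*(\tau)$.

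Choose one partition with positive variance, and let $W_0$ be the sum of $Z_C/\tau_C$ over its blocks. Then $\operatorname{Cov}(y_k,W_0)=1=\phi_0$, and so
\[
\operatorname{Cov}(y_k,\,W+W_0\mid I)=\sum_{c\in\C_k}\phi_{\bt(c)}\tilde D_c .
\]
The right side has mean 1 and vanishes for $k\in s$ by (\ref{eq:key}). By normality, given $I$, the centred variable $W+W_0$ is independent of the observations. Hence $E\{(Y-\hat Y)(W+W_0)\}=N$. Design unbiasedness gives $E\{(Y-\hat Y)W_0\}=0$, and the Cauchy--Schwarz inequality proves the bound.

In the fully crossed design, $\nu^*(\tau)=\sum_{\bt\ne0}\nu_\bt/\tau_\bt^2$. Let $\bt$ be the indicator of $S$. Because $\sum_vD_v=0$ over the clusters of each frame, an effect of level $\bt'$ contributes to the error of $\hat Y_S$ only if $\bt'\ge\bt$. It follows that
\[
\AV(\hat Y_S)=\frac{N^2}{\nu_\bt}\sum_{\bt'\ge\bt}\tau_{\bt'}^2\prod_{q:\,t'_q>t_q}M_q^{-1}
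=(1+o(1))\,\frac{N^2\tau_\bt^2}{\nu_\bt}.
\]
The $\hat Y_S$ are unbiased and uncorrelated. Their average with weights proportional to $\nu_\bt/\tau_\bt^2$ therefore has anticipated variance $(1+o(1))N^2/\nu^*(\tau)$.\qed

\pf{Theorem \ref{th:mono}}
Replace $\eta_{qk}$ by $\eta_{qk}^+/\max(1,\sum_{q'}\eta_{q'k}^+)$, where $x^+=\max(x,0)$. This increases neither $|\eta_{qk}|$ nor $|1-\sum_q\eta_{qk}|$. So $\Phi_H$ is attained by nonnegative weights. Only levels with $|\bt|\le1$ occur, and Proposition \ref{pr:var} gives $R_+\le\gamma\Phi_H$.

For the lower bounds, assume that $\Phi_H>0$ and take its optimal certificate from Lemma \ref{le:dual}. Identify each cell with $|\bt|=1$ with its cluster $v$, and put $\lambda_k=\phi_{k0}\ge0$. For each $q\in F_k$ we have $\sum_v\phi_{kv}=-\lambda_k$, where the sum is over the $r_q$ clusters of that frame containing $k$. Over these clusters, choose $u_{kv}\ge0$ proportional to $|\phi_{kv}|$ and summing to one. If all of these $\phi_{kv}$ vanish, then $\lambda_k=0$ and we take $u_{kv}=1/r_q$. We then have
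\begin{equation}\label{eq:normal}
\lambda_k\le\mu_0,\qquad\lambda_ku_{kv}\le\sigma_v^2\mu_v,\qquad
\sum_kb_k\lambda_k=\mu_0^2+\sum_v\sigma_v^2\mu_v^2=\Phi_H .
\end{equation}
Apply Lemma \ref{le:shift} with normal $Z_c$ and
\[
a_{k0}=\frac{\lambda_k}{\mu_0},\qquad a_{kv}=-\frac{\lambda_ku_{kv}}{\sigma_v^2\mu_v},\qquad
h_0=\mu_0,\qquad h_v=\sigma_v^2\mu_vI_v,
\]
where $0/0=0$ and all other entries are zero. Then $\beta_k\ge\sqrt{2/(\pi K_H)}$. Since $\sigma_v^2\pi_v\le1$, we have $EW^2\le\Phi_H$. Moreover,
\[
\psi_k=\lambda_k\Big(1-\sum_{q\in F_k}\sum_{t=1}^{r_q}u_{k,v_{qt}(k)}\,I_{v_{qt}(k)}\Big).
\]
Each inner sum lies in $[0,1]$, has mean at most $\pi_{v_{q1}(k)}$, and equals 1 if $k$ is observed in frame $q$. Hence
\[
E\psi_k\ge(1-\rho)\lambda_k,\qquad -(m-1)\lambda_k\le\psi_k\le0\quad\text{for }k\in s .
\]
For a monotone estimator, Lemma \ref{le:shift} gives
\[
E\{(Y-\hat Y)W\}\ge\sum_kb_k\beta_kE\psi_k\ge\sqrt{\frac2{\pi K_H}}\,(1-\rho)\,\Phi_H,
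\]
and (\ref{eq:cs}) proves (a).

In (b), the bounds on $\psi_k$ give $w_k\psi_k\le(m-1)\lambda_k\max(-w_k,0)$. Therefore
\[
E\{(Y-\hat Y)W\}=\sum_kb_k\beta_kE\{(1-w_k)\psi_k\}\ge\sqrt{\frac2{\pi K_H}}\,\{1-\rho-(m-1)\omega\}\,\Phi_H,
\]
and (\ref{eq:cs}) applies again.\qed

\pf{Corollary \ref{co:gap}}
Here $\Lambda=1$, $\gamma=\max_qM_q/(M_q-1)\to1$, and $\nu_\bt=\prod_{q:\,t_q=1}n_q/(1-f_q)$. In Theorem \ref{th:sharp}, $\Phi_\times=N^2/\nu_{\mathbf1}$ and $\delta=\prod_q\{1+(1-f_q)/n_q\}-1\to0$. This gives the formula for $R$. By (\ref{eq:nuH}), $\Phi_H=N^2/\{1+\sum_qn_q/(1-f_q)\}$, and Theorem \ref{th:mono}(a) gives the order of $R_+$.\qed

\pf{Theorem \ref{th:limit}}
Weights of Hartley type are cross-frame weights, so $\Phi\le\Phi_H$. Assume that $\Phi_H>0$ and start from (\ref{eq:normal}). For any nonnegative $\lambda_k$, the array
\begin{equation}\label{eq:prod}
\phi'_{kc}=\lambda_k\prod_{v\in c}(-u_{kv})
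\end{equation}
is a contrast, where the product is over the entries of $c$ that are not roots. Indeed, its sum along a line in direction $q$ contains the factor $1-\sum_tu_{k,v_{qt}(k)}=0$.

For two frames, keep $\mu_0$ and the $\mu_v$. For a cell $c=(v,v')$ with no root, take $\mu_c=\mu_{v'}/\sigma_v^2$ if $p_v<1$. Then $|\phi'_{kc}|\le\lambda_ku_{kv'}\le\sigma_c^2\mu_c$. If $p_v=1$, then $\phi'_{kc}=0$ by (\ref{eq:normal}), and we take $\mu_c=0$. This certificate has gain $\Phi_H$ and cost at most $(1+\Delta)\Phi_H$. Lemma \ref{le:dual} gives $\Phi_H\le(1+\Delta)\Phi$.

In general, multiply all $\lambda_k$ and $\mu$ in (\ref{eq:normal}) by $b(\U)/\Phi_H$. The gain becomes $b(\U)$ and the cost becomes $x=b(\U)^2/\Phi_H$. The choice $\eta=0$ shows that $x\ge1$. Replace every $\lambda_k<1/2$ by zero, which leaves a gain of at least $b(\U)/2$, and form (\ref{eq:prod}). If $|\bt(c)|=j\ge1$, then $\lambda_k\le2^{j-1}\lambda_k^j$, and so
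\[
|\phi'_{kc}|\le2^{j-1}\prod_{v\in c}\lambda_ku_{kv}\le\sigma_c^2\mu'_c,\qquad\text{where }\mu'_c=2^{j-1}\prod_{v\in c}\mu_v .
\]
With $\mu_0'=\mu_0$, the cost of this certificate is at most
\[
\mu_0^2+\sum_{j=1}^m\frac{4^{j-1}}{j!}\Big(\sum_v\sigma_v^2\mu_v^2\Big)^j\le\frac{e^4-1}{4}\,x^m .
\]
Lemma \ref{le:dual} gives $\Phi\ge b(\U)^2/\{(e^4-1)x^m\}$, and $e^4-1<54$.\qed

\pf{Proposition \ref{pr:jack}}
Fix $q$ and condition on the other frames. By (\ref{eq:alpha}), $\YC$ is a constant plus $\sum_vI_vz_v/\pi_v$, where $v$ runs over the clusters of frame $q$ and the $z_v$ are fixed. For such a statistic, the terms of $v_J$ from frame $q$ equal the usual unbiased variance estimator for stratified simple random sampling. Their expectation is therefore the mean conditional variance of $\YC$.

Subtracting the conditional mean from $\YC$ leaves $\sum_{\bt:\,t_q=1}X_\bt$. By orthogonality, the mean conditional variance is $\sum_{\bt:\,t_q=1}EX_\bt^2$. Summing over $q$ gives the formula. Finally, $1\le|\bt|\le m$ for every nonzero level that occurs, and the error of $\hat Y_\times$ involves only level $\mathbf1$.\qed

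\begin{thebibliography}{99}
\bibitem[Aronow and Lopatto(2026)]{al} Aronow, P.~M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\bibitem[Bankier(1986)]{bankier} Bankier, M.~D. (1986). Estimators based on several stratified samples with applications to multiple frame surveys. \emph{J. Amer. Statist. Assoc.}, 81:1074--1079.
\bibitem[Bickel and Lehmann(1981)]{bl} Bickel, P.~J. and Lehmann, E.~L. (1981). A minimax property of the sample mean in finite populations. \emph{Ann. Statist.}, 9:1119--1122.
\bibitem[Chen et~al.(2020)]{cvv} Chen, J.~Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. \emph{Advances in Neural Information Processing Systems}, 33. arXiv:1911.03605.
\bibitem[Deville and S\"arndal(1992)]{ds} Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382.
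\bibitem[Doyle and Snell(1984)]{doyle} Doyle, P.~G. and Snell, J.~L. (1984). \emph{Random Walks and Electric Networks}. Mathematical Association of America.
\bibitem[Efron and Stein(1981)]{es} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596.
\bibitem[Fujishige(1980)]{fujishige} Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5:186--196.
\bibitem[Fuller and Burmeister(1972)]{fb} Fuller, W.~A. and Burmeister, L.~F. (1972). Estimators for samples selected from two overlapping frames. \emph{Proc. Social Statistics Section, Amer. Statist. Assoc.}, 245--249.
\bibitem[Gill and Levit(1995)]{gl} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
\bibitem[Godambe and Joshi(1965)]{gj} Godambe, V.~P. and Joshi, V.~M. (1965). Admissibility and Bayes estimation in sampling finite populations I. \emph{Ann. Math. Statist.}, 36:1707--1722.
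\bibitem[Gordon(1971)]{gordon} Gordon, W.~J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM J. Numer. Anal.}, 8:158--177.
\bibitem[Hartley(1962)]{hartley} Hartley, H.~O. (1962). Multiple frame surveys. \emph{Proc. Social Statistics Section, Amer. Statist. Assoc.}, 203--206.
\bibitem[Hodges and Lehmann(1982)]{hl} Hodges, J.~L. and Lehmann, E.~L. (1982). Minimax estimation in simple random sampling. In \emph{Statistics and Probability: Essays in Honor of C.~R. Rao}. North-Holland.
\bibitem[Juillard et~al.(2017)]{juillard} Juillard, H., Chauvet, G. and Ruiz-Gazen, A. (2017). Estimation under cross-classified sampling with application to a childhood survey. \emph{J. Amer. Statist. Assoc.}, 112:850--858.
\bibitem[Kalton and Anderson(1986)]{ka} Kalton, G. and Anderson, D.~W. (1986). Sampling rare populations. \emph{J. Roy. Statist. Soc. Ser. A}, 149:65--82.
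\bibitem[Lohr and Rao(2006)]{lr} Lohr, S. and Rao, J.~N.~K. (2006). Estimation in multiple-frame surveys. \emph{J. Amer. Statist. Assoc.}, 101:1019--1030.
\bibitem[Mecatti(2007)]{mecatti} Mecatti, F. (2007). A single frame multiplicity estimator for multiple frame surveys. \emph{Survey Methodology}, 33:151--157.
\bibitem[Morikawa and Kim(2026)]{mk} Morikawa, K. and Kim, J.~K. (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.
\bibitem[Nesterov(1998)]{nesterov} Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9:141--160.
\bibitem[Ohlsson(1996)]{ohlsson} Ohlsson, E. (1996). Cross-classified sampling. \emph{J. Official Statistics}, 12:241--251.
\bibitem[Patone and Zhang(2020)]{pz} Patone, M. and Zhang, L.-C. (2020). Incidence weighting estimation under bipartite incidence graph sampling. arXiv:2004.04257.
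\bibitem[Ranalli et~al.(2013)]{ranalli} Ranalli, M.~G., Arcos, A., Rueda, M.~d.~M. and Teodoro, A. (2013). Calibration estimation in dual frame surveys. arXiv preprint, December 2013.
\bibitem[Rao and Wu(2010)]{rw} Rao, J.~N.~K. and Wu, C. (2010). Pseudo-empirical likelihood inference for multiple frame surveys. \emph{J. Amer. Statist. Assoc.}, 105:1494--1503.
\bibitem[Singh and Mecatti(2011)]{sm} Singh, A.~C. and Mecatti, F. (2011). Generalized multiplicity-adjusted Horvitz--Thompson estimation as a unified approach to multiple frame surveys. \emph{J. Official Statistics}, 27:633--650.
\bibitem[Skinner(2015)]{skinner} Skinner, C.~J. (2015). Cross-classified sampling: some estimation theory. \emph{Statist. Probab. Lett.}, 104:163--168.
\bibitem[Skinner and Rao(1996)]{sr} Skinner, C.~J. and Rao, J.~N.~K. (1996). Estimation in dual frame surveys with complex designs. \emph{J. Amer. Statist. Assoc.}, 91:349--356.
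\end{thebibliography}

\end{document}
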